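# A Short Proof of Ratio Consistency for High-dimensional Minimum Variance Portfolios Based on High-frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Hu, Li and Zheng showed that a minimum variance portfolio built from the CLIME estimator and high-frequency returns attains the minimum risk in ratio. This paper gives a short, self-contained proof, with and without microstructure noise. The setting is theirs: bounded drifts and volatilities, a well-conditioned covariance matrix with sparse inverse, synchronous sampling (equidistant, with independent sub-Gaussian noise, in the noisy case), and an error rate that tends to zero. The proof consists of one deterministic inequality and one concentration inequality, and it yields the square of their rate. CLIME is taken with its standard symmetrization step. A separate example shows that the theorem is false without that step.

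**Key Words:** Minimum variance portfolio; High dimension; High frequency; CLIME estimator; Pre-averaging.

**JEL Codes:** C13, C55, C58, G11

## 1 Introduction

### 1.1 Background

Among the efficient portfolios of Markowitz (1952), the minimum variance portfolio (MVP) is the one that requires no estimate of expected returns. Consider $p$ assets with covariance matrix $\Sigma$ and precision matrix $\Omega=\Sigma^{-1}$. Weights $w$ with $w^\top\mathbf 1=1$ carry the risk $R(w)=w^\top\Sigma w$. The optimal weights and their risk are
$$
w_{\rm opt}=\frac{\Omega\mathbf 1}{\mathbf 1^\top\Omega\mathbf 1},\qquad R_{\min}=\frac1{\mathbf 1^\top\Omega\mathbf 1}.
$$
Because $R_{\min}$ may vanish as $p$ grows, Cai, Hu, Li and Zheng (2018), henceforth CHLZ, ask that an estimated portfolio satisfy
$$
R(\widehat w)/R_{\min}\to1. \tag{1.1}
$$
Their main results, Theorems 1 and 2, establish (1.1) with a rate when $\Omega$ is sparse and is estimated by constrained $\ell_1$ minimization (CLIME).

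Their proof imports three results: Theorem 6 of Cai, Liu and Luo (2011) on the spectral norm error of CLIME, an exponential moment bound for realized volatility from Fan, Li and Yu (2012), and Theorem 1 of Kim and Wang (2016) on the tails of the pre-averaging estimator. To these it adds a three-term decomposition for the drift, a polarization argument for covariances, and an expansion of the risk ratio.

### 1.2 Main contributions of this paper

We prove both theorems, under the assumptions of CHLZ, without the three imported results. Beyond elementary inequalities we use only the Itô isometry and the exponential supermartingale. There are two simplifications.

First, the realized covariance matrix, the pre-averaged sum and its bias correction are treated as one statistic with three choices of weights. Each window of returns is handled whole, with signal, drift and noise together. One Chernoff bound then covers both theorems, with no polarization and no separate tail bounds for cross terms.

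Second, no spectral norm bound or expansion of the ratio is needed. A scalar inequality controls the column errors of CLIME, and completing a square turns them into a risk bound. This also squares the rate.

The individual devices have precedents. The comparison of a CLIME solution with the feasible point $\Omega$, and the passage from entrywise to column errors, are due to Cai, Liu and Luo (2011); see also Cai, Liu and Zhou (2016). We only shorten these steps. Kim and Oh (2024) bound the row sums of CLIME through the matrix $\ell_1$ norm. The square we complete underlies the regression form of portfolio choice in Britten-Jones (1999). That excess risk is quadratic in the estimation error is known; see, for example, Fonseca (2026).

On the probabilistic side, Christensen, Nielsen and Podolskij (2022) apply a martingale Bernstein inequality to realized covariance without noise. Averaging over classes of disjoint windows goes back to Hoeffding (1963), and Shin, Kim and Fan (2021) use non-overlapping pre-averaged returns for a robust estimator.

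### 1.3 Organization of the paper

Section 2 states the results on the portfolio, and Section 3 the result on the minimum risk. Section 4 concludes. Appendix A contains the complete proofs of the theorems. Appendix B, which those proofs do not use, gives the example on symmetrization.

## 2 Estimating the MVP

### 2.1 High-frequency data

The log-prices follow
$$
dX_t=\mu_t\,dt+\Theta_t\,dW_t,\qquad t\in[0,1], \tag{2.1}
$$
where $W$ is a $p$-dimensional Brownian motion for a filtration $(\mathcal F_t)$. The coefficients are adapted and càdlàg, and may depend on $W$. Put $\Sigma_t=\Theta_t\Theta_t^\top$. From now on $\Sigma=\int_0^1\Sigma_t\,dt$ is the integrated covariance matrix, which may be random.

For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_1$ is the sum of the absolute entries. The largest $\ell_1$ norm of a column is $\|\cdot\|_{L_1}$. For $0\le q<1$, with $0^0=0$, the sparsity class is
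$$
\mathcal U(q,s_0,M)=\Big\{\Omega\text{ positive definite}:\ \|\Omega\|_{L_1}\le M,\ \max_i\sum_j|\Omega_{ij}|^q\le s_0\Big\}.
$$
Both $s_0$ and $M$ may grow with $p$.

### 2.2 The case without microstructure noise

Given a symmetric estimate $\widehat\Sigma$, let $\widetilde\Omega$ be any solution of
$$
\min_{\Omega'}\|\Omega'\|_1\quad\text{subject to}\quad\|\widehat\Sigma\Omega'-I\|_\infty\le\lambda. \tag{2.2}
$$
The CLIME estimator $\widehat\Omega$ of Cai, Liu and Luo (2011) sets $\widehat\Omega_{ij}=\widehat\Omega_{ji}$ equal to whichever of $\widetilde\Omega_{ij},\widetilde\Omega_{ji}$ is smaller in absolute value. The estimated portfolio and its risk are
$$
\widehat w=\frac{\widehat\Omega\mathbf 1}{\mathbf 1^\top\widehat\Omega\mathbf 1},\qquad R_n=R(\widehat w).
$$

Suppose that all prices are observed at deterministic times $0=t_0<\dots<t_n=1$. With $\Delta X_\ell=X_{t_\ell}-X_{t_{\ell-1}}$, the realized covariance matrix is $\widehat\Sigma_{RCV}=\sum_{\ell=1}^n\Delta X_\ell\Delta X_\ell^\top$. The following conditions are those of CHLZ. Conditions on random quantities hold almost surely.

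**Assumption:**

- **A.** The eigenvalues of $\Sigma$ lie in $[\delta,1/\delta]$ for a fixed $\delta\in(0,1)$.
- **B.** $\|\mu_t\|_\infty\le C_\mu$ for all $t$.
- **C.** $\|\Sigma_t\|_\infty\le C_\sigma$ for all $t$.
- **D.** $t_\ell-t_{\ell-1}\le C_\Delta/n$ for all $\ell$.
- **E.** $p,n\to\infty$ and $\log p/n\to0$.

**Theorem 1.** *Assume (2.1), A–E and $\Omega\in\mathcal U(q,s_0,M)$. Fix $\eta>0$, take $\widehat\Sigma=\widehat\Sigma_{RCV}$ and $\lambda=\eta M\sqrt{\log p/n}$, and put*
$$
r_n=M^{2-2q}s_0(\log p/n)^{(1-q)/2},\qquad \rho_n=2^{2-q}\eta^{1-q}r_n/\delta .
$$
*There are $C_0,C_1>0$, depending only on $C_\mu,C_\sigma,C_\Delta$, such that for all large $n$ with $\rho_n<1$,*
$$
P\left(0\le\frac{R_n}{R_{\min}}-1\le\frac{\rho_n^2}{1-\rho_n^2}\right)\ge1-\frac{C_0}{p^{C_1\eta^2-2}}.
$$

**Remark 1.** When $r_n\to0$ the bound is $O(r_n^2)$, which implies the bound $O(r_n)$ of CHLZ. They impose $r_n\to0$ in their proof, just before their (A.2). Some smallness condition is unavoidable: if $\lambda\ge1$, then $\widehat\Omega=0$ and there is no portfolio.

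**Remark 2.** CHLZ display (2.2) without mentioning the symmetrization. It is, however, part of the estimator they cite and of the theorem on which their proof rests. The next result shows that their theorem must be read with it.

**Proposition 1.** *For every $\eta>0$ there is a sequence of models satisfying the assumptions of Theorem 1, with $q=0$ and $r_n\to0$, in which the unsymmetrized portfolio $\widetilde w=\widetilde\Omega\mathbf 1/\mathbf 1^\top\widetilde\Omega\mathbf 1$ has $R(\widetilde w)/R_{\min}\to\infty$ in probability, for any choice of the solution $\widetilde\Omega$.*

### 2.3 The case with microstructure noise

Now let $t_\ell=\ell/n$, and suppose that we observe $Y_\ell=X_{t_\ell}+\varepsilon_\ell$. Write $\Delta Y_\ell=Y_\ell-Y_{\ell-1}$, fix $\theta>0$, and let $k=[\theta\sqrt n]$. The pre-averaging estimator of Jacod et al. (2009) is
$$
\widehat\Sigma_{PAV}=\frac{12}{\theta\sqrt n}\sum_{\ell=0}^{n-k+1}\overline Y_\ell\overline Y_\ell^\top-\frac6{\theta^2n}\operatorname{diag}\Big(\sum_{\ell=1}^n\Delta Y_\ell\Delta Y_\ell^\top\Big),
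\qquad
\overline Y_\ell=\sum_{a=1}^{k-1}\frac{\min(a,k-a)}k\,\Delta Y_{\ell+a}.
$$
Here $\operatorname{diag}$ sets the off-diagonal entries to zero. For even $k$, summation by parts turns $\overline Y_\ell$ into the difference of half-window sums used by CHLZ.

**Assumption:**

- **F.** The vectors $\varepsilon_\ell$ are i.i.d., centered and independent of $X$. Their covariance matrix $\Psi$ is diagonal, as it is when the noise is independent across assets.
- **G.** $E\exp(s\varepsilon_\ell^i)\le\exp(\nu s^2)$ for all $i$ and all real $s$, with $\nu$ fixed.
- **H.** $p,n\to\infty$ and $\log p/\sqrt n\to0$.

**Theorem 2.** *Assume (2.1), A–D, F–H and $\Omega\in\mathcal U(q,s_0,M)$. Fix $\eta>0$, take $\widehat\Sigma=\widehat\Sigma_{PAV}$ and $\lambda=\eta M\sqrt{\log p}/n^{1/4}$, and put*
$$
r_n=M^{2-2q}s_0(\log p)^{(1-q)/2}/n^{(1-q)/4},\qquad \rho_n=2^{2-q}\eta^{1-q}r_n/\delta .
$$
*There are $C_2,C_3>0$, depending only on $C_\mu,C_\sigma,\nu,\theta$, such that for all large $n$ with $\rho_n<1$,*
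$$
P\left(0\le\frac{R_n}{R_{\min}}-1\le\frac{\rho_n^2}{1-\rho_n^2}\right)\ge1-\frac{C_2}{p^{C_3\eta^2-2}}.
$$

## 3 Estimating the Minimum Risk

The same argument gives Theorem 3 of CHLZ, which concerns $\widehat R=1/(\mathbf 1^\top\widehat\Omega\mathbf 1)$.

**Theorem 3.** *Under the conditions of Theorem 1 or of Theorem 2, and with the same lower bound on the probability,*
$$
\big|\widehat R/R_{\min}-1\big|\le\rho_n/(1-\rho_n).
$$

## 4 Conclusion and Discussions

The high-frequency model enters the proofs only through a bound on $\|\widehat\Sigma-\Sigma\|_\infty$, and the only part of Assumption A they use is the upper bound on the eigenvalues. Proposition 2 below therefore applies to any other symmetric covariance estimator with an entrywise error bound. We have not treated asynchronous observations or the low-frequency central limit theorem of CHLZ, and we do not claim that the squared rate is optimal.

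## A Appendix: Proofs

The first ingredient is deterministic.

**Proposition 2.** *Assume A and $\Omega\in\mathcal U(q,s_0,M)$. If $M\|\widehat\Sigma-\Sigma\|_\infty\le\lambda$ and $\rho:=2s_0(2M\lambda)^{1-q}/\delta<1$, then $\widehat w$ is well defined and*
$$
0\le1-R_{\min}/R_n\le\rho^2,\qquad |R_{\min}/\widehat R-1|\le\rho .
$$

*Proof.* The matrix $\Omega$ is feasible in (2.2), since $\|\widehat\Sigma\Omega-I\|_\infty=\|(\widehat\Sigma-\Sigma)\Omega\|_\infty\le\lambda$. The program separates over columns, so each column of $\widetilde\Omega$ has $\ell_1$ norm at most that of the same column of $\Omega$, and hence at most $M$. The identity
$$
\widetilde\Omega-\Omega=\Omega(\widehat\Sigma\widetilde\Omega-I)-(\widehat\Sigma\Omega-I)^\top\widetilde\Omega
$$
then gives $\|\widetilde\Omega-\Omega\|_\infty\le t:=2M\lambda$. The symmetrized matrix $\widehat\Omega$ inherits both the column bound and the entrywise bound.

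For real $a,b$ with $|a-b|\le t$, the triangle inequality gives
$$
|a-b|+|b|-|a|\le2\min(|b|,t)\le2|b|^qt^{1-q}.
$$
Take $a=\widehat\Omega_{ij}$ and $b=\Omega_{ij}$, and sum over $i$. The terms $|b|-|a|$ have a nonnegative sum, so
$$
\|\widehat\Omega-\Omega\|_{L_1}\le2s_0t^{1-q}=\delta\rho. \tag{A.1}
$$
By symmetry, the vector $d=(\widehat\Omega-\Omega)\mathbf 1$ satisfies $\|d\|_\infty\le\delta\rho$.

Put $\alpha=\mathbf 1^\top\widehat\Omega\mathbf 1$, and note that $1/R_{\min}\ge\delta p$. Then $|\alpha-1/R_{\min}|\le p\delta\rho\le\rho/R_{\min}$. This is the second claim, and it shows that $\alpha>0$. Since $d=\alpha\widehat w-\Omega\mathbf 1$, completing the square in $\alpha$ gives
$$
\frac1{R_{\min}}-\frac1{R_n}\le\alpha^2R_n-2\alpha+\frac1{R_{\min}}=d^\top\Sigma d\le p\delta\rho^2\le\frac{\rho^2}{R_{\min}}.
$$
Finally, $R_n\ge R_{\min}$ by the optimality of $w_{\rm opt}$. ∎

The second ingredient is a concentration inequality. Fix a window length $2\le L\le n$ and weights $g_1,\dots,g_{L-1}\in[-1,1]$, with $g_0=g_L=0$. Define
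$$
U_\ell=\sum_{a=1}^{L-1}g_a\Delta Y_{\ell+a},\qquad Q=\sum_{\ell=0}^{n-L+1}U_\ell U_\ell^\top,\qquad
G=\sum_{a=1}^{L-1}g_a^2,\qquad\Gamma=\sum_{a=0}^{L-1}(g_a-g_{a+1})^2 .
$$
The times $t_\ell$ need not be equidistant, and the noiseless case is $\nu=0$.

**Proposition 3.** *Assume B–D, F and G. Put $h=L/n$ and suppose that $\nu\Gamma\le Kh$. Then, for $0\le x\le h^{-1/2}$,*
$$
P\big(\|Q-G\Sigma-n\Gamma\Psi\|_\infty>xL\sqrt h\big)\le Cp^2e^{-cx^2},
$$
*where $C,c>0$ depend only on $C_\mu,C_\sigma,C_\Delta,K$.*

*Proof.* Constants may change from line to line. Since $\Sigma$ is the quadratic variation of $X$, the claim concerns only the joint law of $X$ and the noise. We may therefore take the noise independent of $\mathcal F_1$.

Let $f_\ell$ equal $g_a$ on $(t_{\ell+a-1},t_{\ell+a}]$ for $1\le a<L$, and zero elsewhere. Then $U_\ell=\int f_\ell\mu_t\,dt+N_\ell$, where
$$
N_\ell=\int f_\ell\Theta_t\,dW_t+\sum_{a=0}^{L-1}(g_a-g_{a+1})\varepsilon_{\ell+a}.
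$$
Put $V_\ell=\int f_\ell^2\Sigma_t\,dt+\Gamma\Psi$. Assumption G gives $\|\Psi\|_\infty\le2\nu$, so the entries of $V_\ell$ and of the drift integral are at most $Ch$ in absolute value. The function $\sum_\ell f_\ell^2$ lies between $0$ and $G\le L$, and equals $G$ outside the first and last $L$ sampling intervals. Hence
$$
\Big\|\sum_\ell V_\ell-G\Sigma-n\Gamma\Psi\Big\|_\infty\le CLh. \tag{A.2}
$$

*One window.* Fix $i,j$ and let $\xi_\ell=U_\ell^iU_\ell^j-V_\ell^{ij}$. Write $E_\ell$ for expectation given $\mathcal H_\ell=\mathcal F_{t_\ell}\vee\sigma(\varepsilon_a:a<\ell)$. The stochastic integral in $N_\ell^i$ has quadratic variation at most $Ch$, and it is conditionally independent of the noise sum. The Itô isometry, the exponential supermartingale and Assumption G give
$$
E_\ell\big(N_\ell^iN_\ell^j-V_\ell^{ij}\big)=0,\qquad E_\ell\exp(sN_\ell^i)\le\exp(Chs^2)\quad(s\in\mathbb R).
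$$
Thus only the terms containing the drift contribute to $E_\ell\xi_\ell$, and $|E_\ell\xi_\ell|\le Ch^{3/2}$. Also $|\xi_\ell|\le(N_\ell^i)^2+(N_\ell^j)^2+Ch$. Integrating the sub-Gaussian tails of $N_\ell^i$ and $N_\ell^j$ gives $E_\ell\exp(c|\xi_\ell|/h)\le C$. Now use $e^y\le1+y+y^2e^{|y|}$. For a small constant $c_0>0$ and $|\tau|\le c_0h^{-1/2}$,
$$
E_\ell\exp(\tau\xi_\ell/\sqrt h)\le1+Ch|\tau|+Ch\tau^2\le\exp\{Ch(1+\tau^2)\}. \tag{A.3}
$$

*All windows.* Let $S_r$ be the sum of the $\xi_\ell$ with $\ell\equiv r\pmod L$. It has at most $2/h$ terms, and each term is measurable with respect to the $\sigma$-field $\mathcal H_{\ell+L}$ of the next. Iterating (A.3) and then using convexity,
$$
E\exp\Big(\frac{\tau}{L\sqrt h}\sum_\ell\xi_\ell\Big)\le\frac1L\sum_{r=0}^{L-1}E\exp(\tau S_r/\sqrt h)\le\exp\{C(1+\tau^2)\}.
$$
By (A.2), the same bound holds, with a larger $C$, when $\sum_\ell\xi_\ell$ is replaced by $(Q-G\Sigma-n\Gamma\Psi)_{ij}$. Apply Markov's inequality with $\tau=\pm x\min\{c_0,1/(2C)\}$, and sum over the $p^2$ entries. ∎

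### A.1 Proof of Theorem 1

Take $L=2$, $g_1=1$ and $\nu=0$. Then $Q=\widehat\Sigma_{RCV}$, $G=1$ and $L\sqrt h\le3/\sqrt n$. By Assumption E, the value $x=\eta\sqrt{\log p}/3$ is admissible for large $n$, so
$$
P\big(\|\widehat\Sigma_{RCV}-\Sigma\|_\infty>\eta\sqrt{\log p/n}\big)\le Cp^{2-c\eta^2/9}. \tag{A.4}
$$
Outside this event, Proposition 2 applies with $\rho=\rho_n$. ∎

### A.2 Proof of Theorem 2

Write
$$
\widehat\Sigma_{PAV}=\frac{12}{\theta\sqrt n}Q_1-\frac6{\theta^2}\operatorname{diag}(Q_2),
$$
where $Q_1$ and $Q_2$ are the following instances of $Q$.

| | $L$ | $g_a$ | $G$ | $\Gamma$ |
|---|---|---|---|---|
| $Q_1$ | $k$ | $\min(a,k-a)/k$ | $k/12+O(1)$ | $1/k+O(k^{-2})$ |
| $Q_2$ | $2$ | $n^{-1/2}$ | $1/n$ | $2/n$ |

Since $k=\theta\sqrt n+O(1)$, both satisfy $\nu\Gamma\le Kh$ for a constant $K$. Let $1\le x\le\sqrt{n/k}$. By Proposition 3, outside an event of probability at most $Cp^2e^{-cx^2}$ we have, uniformly over the entries,
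$$
\frac{12}{\theta\sqrt n}Q_1=\Sigma+\frac{12}{\theta^2}\Psi+O(xn^{-1/4}),\qquad
\frac6{\theta^2}Q_2=\frac{12}{\theta^2}\Psi+O(xn^{-1/2}).
$$
As $\Psi$ is diagonal, the noise terms cancel, and $\|\widehat\Sigma_{PAV}-\Sigma\|_\infty\le C'xn^{-1/4}$ for a constant $C'$. By Assumption H, we may take $x=\eta\sqrt{\log p}/C'$ for large $n$. Proposition 2 then applies with $\rho=\rho_n$. ∎

### A.3 Proof of Theorem 3

On the events just used, Proposition 2 gives $|R_{\min}/\widehat R-1|\le\rho_n$. Take reciprocals. ∎

## B Appendix: Proof of Proposition 1

The program (2.2) controls columns, whereas $\widetilde\Omega\mathbf 1$ sums rows. We construct a model in which most columns place a small error on the same few rows. All asymptotics are as $m\to\infty$, with $T=10^m$.

*The model.* Take a rooted tree of depth $m$ in which every non-leaf vertex has $10^{23}$ children, so that there are $T^{23}$ leaves. Write $v^+$ for the parent of $v$. Let $A_v$, $B_v$ and each occurrence of $\zeta$ be independent standard normal variables. Define
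$$
K_v=A_v+B_v-A_{v^+}+B_{v^+}+\zeta,\qquad
S_{v,l}=\zeta-T^{-5}(A_v+K_v)\quad(v\text{ a leaf},\ 1\le l\le T^{10}),
$$
omitting the terms with $v^+$ at the root. Put $a_i=9\cdot10^{m-i}$. For $v$ at height $i$ above the leaves, assign the integer weights
$$
\kappa(K_v)=5a_i,\qquad\kappa(B_v)=11a_i,\qquad\kappa(S_{v,l})=1,\qquad
\kappa(A_v)=\begin{cases}9a_i,&i\ge1,\\ 50a_0/9,&i=0.\end{cases}
$$
Split each variable $V$ into $\kappa(V)^2$ assets $V/\kappa(V)+\zeta_l-\bar\zeta$, where the $\zeta_l$ are new standard normals with average $\bar\zeta$. These assets sum to $\kappa(V)V$. Let $Z$ be the vector of all assets and $\Sigma$ its covariance matrix. Take $dX_t=\Sigma^{1/2}dW_t$ and $t_\ell=\ell/n$. There are $T^{33}$ assets of type $S$ and $O(T^{25})$ others, so $p\asymp T^{33}$.

The unsplit variables solve a linear system $\mathbf V=\Phi\mathbf V+\boldsymbol\zeta$, where $\Phi^3=0$ and the spectral norm of $\Phi$ is bounded in $m$. Splitting only adds eigenvalues equal to one. Hence Assumption A holds, and so do B–D.

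The quadratic form of $\Omega$ is the sum of the squares of the entries of $(I-\Phi)\mathbf V$, plus the squared deviations of the assets from their group means. So each row of $\Omega$ has at most $s_0\asymp T^{10}$ nonzero entries. By the Cauchy–Schwarz inequality, $\|\Omega\|_{L_1}\le M_0\asymp T^5$.

Let $M$ be a large constant multiple of $M_0$, and choose $n$ so that $\lambda\asymp T^{-16}$. Then Assumption E holds and $r_n\asymp T^{-1}$. By (A.4), the event $\|\widehat\Sigma-\Sigma\|_\infty\le\lambda/M_0$ has probability tending to one, and we work on it. The proof of (A.1) applies to $\widetilde\Omega$ as well, with $M_0$ in place of $M$. It gives
$$
\|\widetilde\Omega-\Omega\|_\infty=O(T^{-11}),\qquad\|\widetilde\Omega-\Omega\|_{L_1}=O(T^{-1}).
$$
In particular, $\mathbf 1^\top\widetilde\Omega\mathbf 1\asymp p$.

*One column.* Let $j$ be an asset of type $S$, and let $v_0,\dots,v_m$ be the path from its leaf to the root. The column $\omega=\Omega e_j$ equals $1$ at $j$, equals $T^{-5}/\kappa(V)$ on the assets of $V=A_{v_0}$ and $V=K_{v_0}$, and vanishes elsewhere. Thus $\|\omega\|_1=1+o(1)$. Define two vectors, zero except as follows:

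- $x$ equals $1/5$ on the assets of every $K_{v_i}$, and $-59/50$ on those of $A_{v_0}$;
- $z$ equals $1$ on the assets of $A_{v_0}$, and $50/81$ on those of $A_{v_i}$ for $i\ge1$.

Both have $\ell_1$ norm $O(T^2)$, and
$$
x^\top Z=\sum_ia_iK_{v_i}-\tfrac{59}9a_0A_{v_0},\qquad z^\top Z=\tfrac{50}9\sum_ia_iA_{v_i}.
$$
On the assets of $V$, the vectors $u=\Sigma x$ and $y=\Sigma z$ equal the covariances of $V/\kappa(V)$ with these two sums. The variance of $K_v$ is $5$, or $3$ at the root. Two distinct $K$'s have covariance $2$ if they are siblings and $0$ otherwise. We obtain the following values, all others being zero.

| $V$ | $u$ | $y$ |
|---|---|---|
| $A_{v_0}$ | $-1$ | $1$ |
| $A_{v_i}$, $i\ge1$ | $-1$ | $50/81$ |
| $B_{v_0}$ | $1/11$ | $0$ |
| $B_{v_i}$, $i\ge1$ | $1$ | $0$ |
| $K_{v_0}$ | $-14/45$ | $1$ |
| $K_{v_i}$, $0<i<m$ | $1$ | $1$ |
| $K_{v_m}$ | $3/5$ | $10/9$ |
| $K_v$, $v$ a sibling of some $v_i$ | $2/5$ | $-1/9$ |
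| type $S$ | $O(T^{-4})$ | $O(T^{-4})$ |

In particular, $\|u\|_\infty\le1$ and $z^\top u=-\|z\|_1$.

Put $\lambda_\pm=\lambda(1\pm2/M_0)$ and $b=\widetilde\Omega e_j$. Since $\|b\|_1\le\|\omega\|_1\le2$, we have $\|\Sigma b-e_j\|_\infty\le\lambda_+$. For large $m$, the vector $b^\circ=\omega+\lambda_-x$ is nonnegative and has $\ell_1$ norm at most $2$. It is feasible for column $j$ of (2.2), because $\|\Sigma b^\circ-e_j\|_\infty\le\lambda_-$.

Let $\mathbf 1_H$ be the indicator of the $45^2$ assets of $K_{v_m}$. The vector $\bar y=y-\mathbf 1_H/9+(1-y_j)e_j$ has entries in $[-1,1]$ and equals $1$ on the support of $b^\circ$. Hence $\bar y^\top b\le\|b\|_1\le\|b^\circ\|_1=\bar y^\top b^\circ$, that is,
$$
\tfrac19\mathbf 1_H^\top(b-b^\circ)\ge y^\top(b-b^\circ)+(1-y_j)(b_j-1).
$$
The two terms on the right are controlled by
$$
y^\top(b-b^\circ)=z^\top(\Sigma b-e_j)-\lambda_-z^\top u\ge-(\lambda_+-\lambda_-)\|z\|_1=-o(\lambda)
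$$
and $|b_j-1|=|\omega^\top(\Sigma b-e_j)|\le2\lambda_+$. Since $\mathbf 1_H^\top b^\circ=405\lambda_-$, we get, uniformly in $j$ and for large $m$,
$$
\mathbf 1_H^\top b\ge405\lambda_--36\lambda_+-o(\lambda)\ge\lambda .
$$

*All columns.* The columns of type $S$ contribute at least $T^{33}\lambda\asymp T^{17}$ to $\mathbf 1_H^\top\widetilde\Omega\mathbf 1$. The remaining columns contribute at most $O(T^{25}\cdot T^{-11})+O(M_0)=O(T^{14})$ in absolute value. So the squared Euclidean norm of $\widetilde\Omega\mathbf 1$ is at least $cT^{34}$. Using Assumption A, $\mathbf 1^\top\widetilde\Omega\mathbf 1\asymp p$ and $R_{\min}\le1/(\delta p)$, we conclude that
$$
R(\widetilde w)/R_{\min}\ge c'T^{34}/p\asymp T\to\infty. \qquad∎
$$
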